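# Min-Max Kullback–Leibler Clustering: An $O(\sqrt{\log k})$ Approximation and a Matching Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of representing $n$ distributions on $d$ symbols by $k$ centers so that every input is close to some center in Kullback–Leibler (KL) divergence. Chaudhuri and McGregor (2008) gave an $O(\min\{\log n,\log d\})$ approximation, and only a small constant factor is known to be NP-hard. We give a randomized polynomial-time algorithm that uses at most $k$ centers and has ratio $O(\sqrt{\log k})$. The ratio does not depend on the number of inputs, the alphabet size, or the smallest probability. More precisely, if the optimal radius is $R^\star$, the algorithm attains radius $O\big(R^\star+\sqrt{R^\star\min\{R^\star,1\}\log k}\big)$. We then show that the square root is necessary under the planted dense subhypergraph conjecture. For every small fixed $\rho$, the best radius attainable in polynomial time on instances with $R^\star\le\rho\ln k$ is $\Theta(\sqrt\rho\,\ln k)$, with absolute constants. In particular, the conjecture rules out every constant ratio.

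## 1 Introduction

Many objects in machine learning are distributions: the contexts of a word, the labels associated with a feature value, or the successors of a state. Clustering them under KL divergence is a standard way to compress a model (Pereira et al., 1993; Dhillon et al., 2003), since $\mathrm{KL}(p\|q)$ is the extra log loss from predicting with $q$ when the data follow $p$. If we do not know which input will be encountered, we want this loss to be small for all of them. This gives the *min-max KL clustering* problem, or KL $k$-center. In coding terms, we seek $k$ codes such that every source has small redundancy under one of them.

Metric $k$-center has a simple 2-approximation (Hochbaum and Shmoys, 1985). KL divergence does not satisfy even a relaxed triangle inequality, and two inputs in the same optimal cluster can be infinitely far apart. Chaudhuri and McGregor (2008) obtained ratio $O(\min\{\log n,\log d\})$ by clustering in Hellinger distance. Ackermann et al. (2011) showed that ratio 3.32 is NP-hard. To our knowledge, this gap has remained open. *Is the logarithmic loss necessary? Can a constant ratio be achieved, as it can for metrics?*

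Our first result is an $O(\sqrt{\log k})$ approximation for arbitrary inputs. We generate candidate centers by drawing symbols from one input and taking a posterior mean over the inputs. A longer sample gives a more accurate candidate, but that candidate is useful to fewer members of the cluster. Balancing the two effects produces the square root.

A min-max guarantee also has to cover the very last input. The usual union bound would introduce a dependence on $n$. We avoid it with a change of measure, which shows that oversampling the candidates by a factor polylogarithmic in $k$ and in the number of candidates per cluster covers all inputs at once.

Our second result shows that the dependence on $R^\star$ and $k$ is optimal up to an absolute constant whenever $R^\star/\ln k$ is a small constant. This result assumes the planted dense subhypergraph conjecture. The reduction hides the unknown planted set among many identically distributed decoys. An algorithm that clusters the decoys well must also expose the planted set.

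## 2 Preliminaries and Overview

**Mathematical Notation.** We write $[d]=\{1,\dots,d\}$ and $\ln_+u=\max\{\ln u,0\}$. Inequalities between vectors are coordinatewise. The law of $t$ independent samples from $p$ is $p^t$. All constants in $O(\cdot)$ are absolute.

**Divergences.** For distributions $p,q$ on $[d]$, let

$$\mathrm{KL}(p\|q)=\sum_xp(x)\ln\frac{p(x)}{q(x)},\qquad h(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

Both are convex in $q$, and $h\le\min\{2,\mathrm{KL}\}$. The word *distance* always refers to the metric $\sqrt h$.

**Problem Statement.** We are given a set $\mathcal P$ of $n$ distinct distributions on $[d]$ and an integer $2\le k<n$. Centers may be arbitrary distributions. The *radius* of centers $Q_1,\dots,Q_k$ is

$$\max_{p\in\mathcal P}\ \min_{j\in[k]}\ \mathrm{KL}(p\|Q_j),$$

and $R^\star$ is its minimum. For the analysis, fix optimal centers $\mu_1,\dots,\mu_k$ and a corresponding partition $O_1,\dots,O_k$ of $\mathcal P$.

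**Mixing Centers.** Replacing $b$ centers by their average increases any divergence by at most $\ln b$. If these centers and the input lie within distance $O(\sqrt R)$ of each other, the increase is only $O(R\ln b)$ (Lemma 1). We can therefore afford many candidates per optimal cluster, provided that we mix only nearby ones.

**Model of Computation.** We count real arithmetic operations, including $\exp$ and $\ln$. Running times are polynomial in $n$, $d$ and $\log(2/h_{\min})$, where $h_{\min}$ is the least value of $h$ between two inputs. For rational inputs, the last quantity is polynomial in the input length.

## 3 Clustering using Posterior Means

Two inputs must share an optimal center, so $R^\star\ge h_{\min}/4$. The average of all inputs shows that $R^\star\le\ln n$. We run the algorithm for a doubling sequence of guesses $R$ and keep the best output. One guess satisfies $R^\star\le R\le2R^\star$. Set

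$$\bar R=\min\{R,1\},\qquad L=\ln(4k),\qquad D=R+\sqrt{R\bar RL},\qquad \lambda=D/\bar R,$$

$$T=\Big\lceil\sqrt{L/(R\bar R)}\Big\rceil,\qquad B=\lceil4e^{8\lambda}\rceil,\qquad\Lambda=\ln(80Bk),\qquad\Gamma=\lceil5000\Lambda^2\rceil .$$

The target radius is $O(D)$. We have not optimized the constants.

**Anchors.** Greedily choose a maximal set of inputs $c_1,\dots,c_m$ with pairwise distances greater than $2\sqrt R$. Abandon the guess if $m>k$. Let $N_\ell$ be the set of inputs within distance $4\sqrt R$ of $c_\ell$.

An *item* is a pair $(\ell,q)$, where the *candidate* $q$ lies in the convex hull of $N_\ell$. The item *serves* $p$ if $p\in N_\ell$ and $\mathrm{KL}(p\|q)\le4D$.

A *plan* consists of nonnegative weights $y$ on finitely many items and numbers $z_1,\dots,z_m$ satisfying

$$z_\ell\ge1,\qquad\sum_\ell z_\ell\le k,\qquad\sum_qy(\ell,q)\le Bz_\ell. \tag{1}$$

We write $\mathrm{cov}_y(p)$ for the total weight of the items that serve $p$.

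**Candidate Generation.** Let $w$ be a distribution with full support on $\mathcal P$. For each $\ell$ and each $p\in N_\ell$, repeat the following $B$ times independently. Draw $t$ uniformly from $\{0,\dots,T-1\}$, draw $Y\sim p^t$, and create the item $(\ell,q_Y)$, where

$$q_Y=\frac{\sum_{u\in N_\ell}w(u)\,u^t(Y)\,u}{\sum_{u\in N_\ell}w(u)\,u^t(Y)}. \tag{2}$$

Among plans supported on these items, maximize $\mathbb E_{p\sim w}\min\{1,\mathrm{cov}_y(p)\}$. This is a linear program. The attempt *succeeds* if its value is at least $1/20$.

**Reweighting.** Run $I=\lceil80\ln n\rceil$ rounds. Round $i$ uses the distribution

$$w_i(p)\ \propto\ 2^{-\sum_{i'<i}\min\{1,\ \mathrm{cov}_{y_{i'}}(p)\}}$$

and repeats candidate generation until it succeeds with a plan $y_i$. Abandon the guess if a round fails $\lceil19\ln(4I)\rceil$ times. Let $(y,z)$ be the average of the $I$ plans, which also satisfies (1).

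**Rounding.** For each anchor $\ell$ whose items have positive total weight, do the following.

1. Let $v_\ell$ be the $y$-weighted average of all candidates whose anchors are within distance $10\sqrt R$ of $c_\ell$.
2. Draw $2B\Gamma\lfloor z_\ell\rfloor$ items with anchor $\ell$, independently and with probabilities proportional to $y$.
3. Split the draws into $\lfloor z_\ell\rfloor$ groups of size $2B\Gamma$. For each group $G$, output

$$Q=\frac12v_\ell+\frac1{4B\Gamma}\sum_{(\ell,q)\in G}q. \tag{3}$$

By (1), at most $k$ centers are output.

## 4 How Well Can the KL Radius Be Approximated?

We state the upper bound and then the lower bound. Complete proofs are in Appendix B.

### 4.1 Upper Bound for Arbitrary Distributions

**Theorem 1 (Approximation Guarantee).** *With $O(\log(1/\delta))$ independent repetitions, the algorithm of Section 3 runs in polynomial time and, with probability at least $1-\delta$, returns at most $k$ centers of radius*

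$$O\Big(R^\star+\sqrt{R^\star\min\{R^\star,1\}\ln k}\Big).$$

*In particular, its approximation ratio is $O(\sqrt{\log k})$.*

The choice of $T$ comes from the following tradeoff. Identifying the cluster of an input takes about $\ln k$ nats. Spread over $T$ predictions, this gives a posterior mean with error about $R+(\ln k)/T$. The sample also reveals up to $TR$ nats about which member of the cluster produced it, so we use $e^{O(TR)}$ samples to serve the cluster. Mixing the resulting candidates costs $O(\bar R\cdot TR)$. Our choice of $T$ balances these two costs.

Candidate generation serves a constant fraction of the inputs under any weighting, and reweighting turns this into a fractional cover. To round the cover, we test candidates on a sample from an input instead of on the input itself. A sample from any member of $O_j$ has small KL divergence from a sample from $\mu_j$. We therefore need a union bound only over the $k$ optimal centers. The component $v_\ell$ in (3) caps the loss on each symbol, which makes the test reliable.

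### 4.2 Improving on the Square Root Is as Hard as Finding Planted Subhypergraphs

Let $\mathrm{PDS}(d,r)$ be the problem of distinguishing the following two distributions on $r$-uniform hypergraphs with vertex set $[d]$.

- **Null.** Each $r$-set is an edge independently with probability $d^{-r/2}$.
- **Planted.** Each vertex joins a set $Z$ independently with probability $d^{1/r-1}$. Each $r$-set is then an edge independently, with probability $d^{-2/3}$ if it lies inside $Z$ and $d^{-r/2}$ otherwise.

A test *solves* the problem if both of its error probabilities tend to zero as $d\to\infty$.

**Assumption 1 (Planted Dense Subhypergraph).** *For every fixed $r\ge4$, no randomized polynomial-time test solves $\mathrm{PDS}(d,r)$.*

**Justification for Assumption 1.** This is a case of the conjectured log-density threshold for dense subgraphs and subhypergraphs (Bhaskara et al., 2010; Chlamtáč et al., 2017). Dhawan, Mao and Wein (2023, Theorem 2.2) study exactly this model, with inner density $d^{-\alpha}$, outer density $d^{-\beta}$, expected planted size $d^\gamma$, and $0<\alpha<\beta<r-1$. They prove that polynomials of degree $d^{o(1)}$ cannot even weakly separate the two distributions when $\gamma<1/2$ and $\alpha>\beta\gamma$. Our parameters $\alpha=2/3$, $\beta=r/2$ and $\gamma=1/r$ satisfy these conditions.

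**Theorem 2 (Lower Bound).** *Suppose Assumption 1 holds, and fix $\rho\in(0,1/8]$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance with $R^\star\le\rho\ln k$, a set of $k$ centers of radius at most*

$$\tfrac1{100}\sqrt\rho\,\ln k .$$

*In particular, there is no polynomial-time constant-factor approximation.*

On the same instances, Theorem 1 gives radius $O(\sqrt\rho\,\ln k)$. The two bounds agree up to a constant that does not depend on $\rho$.

**Is the ratio $\sqrt{\log k}$ itself optimal?** Assumption 1 concerns fixed $r$, so it yields only arbitrarily large constant gaps. Our reduction also works for growing $r$, which gives the following.

**Theorem 3 (Growing Uniformity).** *Let $r=\lfloor\ln d/(100\ln\ln d)\rfloor$, and suppose that no randomized test solves $\mathrm{PDS}(d,r)$ in time $d^{O(r)}$. Then no randomized polynomial-time algorithm has ratio $o\big(\sqrt{\log k/\log\log k}\big)$, and none has ratio $o(\log d/\log\log d)$.*

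Under this hypothesis, both our bound in terms of $k$ and the earlier bound in terms of $d$ are nearly optimal. The hypothesis extrapolates Assumption 1, and it is not covered by the low-degree theorem cited above.

## 5 Conclusion

Min-max KL clustering has an $O(\sqrt{\log k})$ approximation with no restriction on the inputs and no extra centers. Under the planted dense subhypergraph conjecture, it has no constant-factor approximation, and the radius $\sqrt{R^\star\log k}$ is optimal up to an absolute constant when $R^\star/\log k$ is a small constant. Our lower bounds rest on average-case assumptions. We do not know how to derive them from a worst-case assumption.

# Appendix

## A Additional Related Work

**KL Clustering.** Chaudhuri and McGregor (2008) is the closest earlier work, and the use of Hellinger distance as a coarse geometry is theirs. They also give an $O(\log n)$ approximation for the sum of the divergences. For that objective, Ackermann et al. (2010) give approximation schemes when $k$ is fixed and probabilities are bounded below. Cicalese and Laber (2018) prove APX-hardness and ask whether a constant ratio is possible. Cicalese et al. (2019) obtain ratio $O(\log^2\min\{k,d\})$ for the related entropy impurity objective. These guarantees for sums do not give comparable bounds for the worst input.

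**Techniques.** Predicting with a posterior mean at a random time is the progressive mixture rule (see Yang and Barron, 1999). Conditioning on a small sample also appears in dense subgraph algorithms (Bhaskara et al., 2010) and in correlation rounding (Raghavendra and Tan, 2012). Our count of the candidates needed per cluster follows the idea of channel simulation (Harsha et al., 2007).

Reweighting is standard boosting (Freund and Schapire, 1997). Brönnimann and Goodrich (1995) avoid the $\log n$ loss in covering problems through VC dimension. We instead combine the sampling argument behind margin bounds (Schapire et al., 1998) with a PAC-Bayesian change of measure (McAllester, 1999).

## B Proofs of Theoretical Statements

| Notation | Description |
|---|---|
| $R$, $\bar R$ | Guess for the optimal radius, and $\min\{R,1\}$ |
| $D$ | Target radius, up to a constant |
| $T$ | Bound on the length of the sample behind a candidate |
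| $B$ | Number of candidates per optimal cluster |
| $\Lambda$ | Cap on the loss of one symbol |
| $\Gamma$ | Oversampling factor in rounding |
| $\mu_j$, $O_j$ | Optimal centers and clusters |
| $c_\ell$, $N_\ell$ | Anchors and their neighborhoods |

Until Section B.3, assume $R^\star\le R\le2R^\star$. Since $\lambda=R/\bar R+\sqrt{RL/\bar R}$ and $R/\bar R=\max\{R,1\}$, the definitions give

$$R+L/T\le D,\qquad TR\le\lambda,\qquad\max\{1,R,\sqrt L\}\le\lambda=O(\log n),\qquad8\lambda\le\Lambda=O(\lambda^2). \tag{4}$$

For $\theta\ge e$, define the *excess* of $p$ over $q$ as

$$X_\theta(p,q)=\sum_xp(x)\ln_+\frac{p(x)}{\theta\,q(x)} .$$

**Lemma 1 (KL Divergence and Excess).** *For all distributions $p,q$ and all $\theta\ge e$:*

1. $\sum_{x:\,p(x)>e\,q(x)}p(x)\le7h(p,q)$.
2. $X_e(p,q)\le\mathrm{KL}(p\|q)$.
3. $\mathrm{KL}(p\|q)\le X_\theta(p,q)+8\ln\theta\cdot h(p,q)$.

*Proof.* We argue for one symbol at a time, with $a=p(x)$ and $b=q(x)$. If $a>eb$, then $(\sqrt a-\sqrt b)^2\ge(1-e^{-1/2})^2a\ge a/7$. This proves the first claim.

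The divergence is the sum of the nonnegative terms $g=a\ln(a/b)-a+b$. Each satisfies $g\ge a\ln(a/(eb))$, which proves the second claim.

For the third claim, if $a\le eb$, then
$$g\le(a-b)^2/b\le(\sqrt e+1)^2(\sqrt a-\sqrt b)^2\le8(\sqrt a-\sqrt b)^2 .$$
If $a>eb$, then $g\le a\ln(a/b)\le a\ln_+(a/(\theta b))+a\ln\theta$, and $a\le7(\sqrt a-\sqrt b)^2$. ∎

**Lemma 2 (Home Anchors).** *We have $m\le k$. Each nonempty cluster $O_j$ can be assigned a home anchor $\ell$ with $O_j\subseteq N_\ell$, in such a way that every anchor is the home of at least one cluster.*

*Proof.* Members of $O_j$ are within distance $\sqrt R$ of $\mu_j$, and hence within $2\sqrt R$ of each other. So $O_j$ contains at most one anchor, and $m\le k$. If $O_j$ contains an anchor, make that anchor its home. Otherwise, by maximality, some anchor is within $2\sqrt R$ of a member of $O_j$. That anchor is within $4\sqrt R$ of every member, and we make it the home. ∎

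### B.1 Finding a Fractional Cover

**Proposition 1 (Serving a Constant Fraction).** *For every $w$ with full support, an attempt at candidate generation succeeds with probability at least $1/19$.*

*Proof.* Call a cluster *heavy* if its weight under $w$ is at least $1/(2k)$. Heavy clusters have total weight at least $1/2$. Fix a heavy cluster $O$, with center $\mu$ and home $\ell$. Throughout the proof, $p$ is drawn from $w$ conditioned on $O$.

Let $S=(t,Y)$ be the sample generated from $p$, and write $q_S$ for the candidate (2). Let $P_p$ be the law of $S$ given $p$, and let $\bar P=\mathbb E_pP_p$. We use twice the fact that the mixture of a family of distributions minimizes the average KL divergence from that family.

*Accuracy.* Let $M$ be the mixture of the laws $u^T$ under $w$ conditioned on $N_\ell$. Let $M_O$ be the mixture under $w$ conditioned on $O$. Then $M\ge M_O/(2k)$. The candidate $q_S$ is the law of the next symbol under $M$ given the prefix $Y$. By the chain rule,

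$$T\cdot\mathbb E\,\mathrm{KL}(p\|q_S)=\mathbb E_p\mathrm{KL}(p^T\|M)\le L+\mathbb E_p\mathrm{KL}(p^T\|M_O)\le L+\mathbb E_p\mathrm{KL}(p^T\|\mu^T)\le L+TR .$$

Hence $\mathbb E\,\mathrm{KL}(p\|q_S)\le D$ by (4).

*Sharing.* Comparing with the sample generated from $\mu$ gives $\mathbb E_p\mathrm{KL}(P_p\|\bar P)\le TR\le\lambda$. Also,
$$\mathbb E\ln_+\frac{\bar P(S)}{P_p(S)}\le\mathbb E\,\frac{\bar P(S)}{P_p(S)}\le1 .$$
It follows that $\mathbb E\ln_+\big(P_p(S)/\bar P(S)\big)\le\lambda+1\le2\lambda$.

Call $S$ *good for $p$* if

$$\mathrm{KL}(p\|q_S)\le4D\qquad\text{and}\qquad P_p(S)\le e^{8\lambda}\bar P(S).$$

By Markov's inequality, each condition fails with probability at most $1/4$. So $S$ is good with probability at least $1/2$. Therefore, with probability at least $1/3$ over $p$, we have $P_p(\text{good for }p)\ge1/4$. For each such $p$,

$$\bar P(\text{good for }p)\ge e^{-8\lambda}/4\ge1/B .$$

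The candidates of $B$ independent samples from $\bar P$ thus serve an expected fraction at least $\frac13(1-e^{-1})>\frac15$ of the weight of $O$.

*A feasible plan.* Such samples can be selected from the generated items. For each $i\in[B]$, draw $p_i$ independently from $w$ conditioned on $O$, and take the $i$-th item generated for $(\ell,p_i)$. Do this for every heavy cluster, and give each selected item weight one. Let $z_\ell$ be the number of clusters with home $\ell$. By Lemma 2, this is a plan, and its expected value is at least $1/10$.

The optimum of the linear program lies in $[0,1]$ and is at least the value of this plan. It therefore reaches $1/20$ with probability at least $(1/10-1/20)/(1-1/20)=1/19$. ∎

**Proposition 2 (Serving Every Input Fractionally).** *With probability at least $3/4$, reweighting completes all its rounds. In that case, $\mathrm{cov}_y(p)\ge1/80$ for every $p\in\mathcal P$.*

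*Proof.* By Proposition 1, each round is abandoned with probability at most $1/(4I)$. Suppose that none is.

Let $C_i(p)=\sum_{i'\le i}\min\{1,\mathrm{cov}_{y_{i'}}(p)\}$. Since $2^{-u}\le1-u/2$ on $[0,1]$, each round multiplies $\sum_p2^{-C_i(p)}$ by at most $1-1/40$. Hence, for every $p$,
$$2^{-C_I(p)}\le ne^{-I/40}\le e^{-I/80}.$$
This gives $\mathrm{cov}_y(p)\ge C_I(p)/I\ge1/80$. ∎

### B.2 Rounding without a Union Bound over Inputs

Fix a plan with $\mathrm{cov}_y(p)\ge1/80$ for all $p$. Call an item *local to $j$* if its anchor is within distance $5\sqrt R$ of $\mu_j$. Every item that serves a member of $O_j$ is local to $j$.

For a candidate $q$ and a symbol $x$ in the support of $\mu_j$, define the capped loss

$$\varphi_{j,q}(x)=\min\Big\{\Lambda,\ \ln_+\frac{\mu_j(x)}{e^2q(x)}\Big\}.$$

Members of $O_j$ are supported within the support of $\mu_j$. This function is the same for all of them, which is why we define it using $\mu_j$.

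**Lemma 3 (Serving Items Have Small Capped Loss).** *If $(\ell,q)$ serves $p\in O_j$, then $\mathbb E_{x\sim p}\,\varphi_{j,q}(x)\le5D$.*

*Proof.* We have

$$\varphi_{j,q}(x)\le\ln_+\frac{p(x)}{e\,q(x)}+\ln_+\frac{\mu_j(x)}{e\,p(x)} .$$

By Lemma 1(2), the first term has mean at most $4D$. By $\ln u\le u/e$ and Lemma 1(1), the second has mean at most
$$e^{-2}\sum_{x:\,\mu_j(x)>e\,p(x)}\mu_j(x)\le7e^{-2}h(p,\mu_j)\le R\le D .\qquad∎$$

**Proposition 3 (One Draw Works for All Inputs).** *With probability at least $1/2$ over the rounding step, the following holds for all $j$ and all $p\in O_j$ simultaneously. Some drawn item $(\ell,q)$ is local to $j$ and satisfies $\mathbb E_{x\sim p}\,\varphi_{j,q}(x)\le100D$.*

*Proof.* Since $z_\ell\ge1$, we have $2\lfloor z_\ell\rfloor\ge z_\ell$. By (1), the number of draws at each anchor is at least $\Gamma$ times the weight of its items. Consequently, a fixed set of items with total weight $\omega$ receives no draw with probability at most $e^{-\Gamma\omega}$.

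Let $s=\lceil\Lambda^2/D\rceil$, and consider sequences $\mathbf x=(x_1,\dots,x_s)$ in the support of $\mu_j$. Say that an item $(\ell,q)$ *fits* $(j,\mathbf x)$ if it is local to $j$ and

$$\frac1s\sum_{i=1}^s\varphi_{j,q}(x_i)\le50D .$$

Let $\mathcal M_j$ be the set of sequences whose fitting items have total weight at least $1/160$ but receive no draw. A fixed sequence belongs to $\mathcal M_j$ with probability at most $e^{-\Gamma/160}$. By Markov's inequality, with probability at least $1/2$,

$$\sum_j\mu_j^s(\mathcal M_j)\le2k\,e^{-\Gamma/160}\le e^{-30\Lambda^2}. \tag{5}$$

Fix draws that satisfy (5). The rest of the argument applies to every $j$ and every $p\in O_j$ for these fixed draws. Let $\mathbf x\sim p^s$, and consider three events.

*The sequence lies in $\mathcal M_j$.* Since $R\le D$ and $R\le\Lambda$, we have $\mathrm{KL}(p^s\|\mu_j^s)\le sR\le2\Lambda^2$. Data processing gives $P(A)\ln(1/Q(A))\le\mathrm{KL}(P\|Q)+\ln2$ for any event $A$. By (5),

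$$p^s(\mathcal M_j)\le\frac{2\Lambda^2+\ln2}{30\Lambda^2}\le\frac1{10}.$$

*The fitting items have weight less than $1/160$.* By Lemma 3 and Markov's inequality, each item that serves $p$ fails to fit with probability at most $1/10$. So with probability at least $4/5$, at least half of the serving weight fits. The serving weight is at least $1/80$, so this event has probability at most $1/5$.

*Some drawn item fits although $\mathbb E_p\varphi_{j,q}>100D$.* The loss takes values in $[0,\Lambda]$. By the multiplicative Chernoff bound, one such item fits with probability at most $\exp(-100Ds/(8\Lambda))\le e^{-12\Lambda}$. There are at most $2B\Gamma k=\Gamma e^\Lambda/40$ draws. Since $\Lambda\ge8$, this event has probability at most $\Gamma e^{-11\Lambda}/40\le1/10$.

The three probabilities sum to less than one, so some sequence avoids all three events. Since it avoids the first two, a drawn item fits it. Since it avoids the third, that item has $\mathbb E_p\varphi_{j,q}\le100D$. ∎

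**Wrapping up the proof of Theorem 1.** Suppose that the conclusions of Propositions 2 and 3 hold, which happens with probability at least $3/8$. Fix $p\in O_j$. Take the item $(\ell,q)$ from Proposition 3, and let $Q$ be the center whose group contains it.

We first bound $h(p,Q)$. The input $p$ is within distance $6\sqrt R$ of $c_\ell$. By convexity, every candidate is within $4\sqrt R$ of its own anchor. Every candidate appearing in (3), including those in $v_\ell$, is therefore within $20\sqrt R$ of $p$. By convexity again,

$$h(p,Q)\le\min\{2,400R\}\le400\bar R. \tag{6}$$

We next bound the excess. Let $\bar q$ be the $y$-weighted average of the candidates of the items that serve $p$. Convexity gives $\mathrm{KL}(p\|\bar q)\le4D$. These items are local to $j$, so their anchors are within $10\sqrt R$ of $c_\ell$, and they all appear in $v_\ell$. Their weight is at least $1/80$, while the whole plan has weight at most $Bk$. Hence

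$$Q\ge\tfrac12e^{-\Lambda}\bar q\qquad\text{and}\qquad Q\ge\frac q{4B\Gamma}.$$

Put $\theta=4e^3B\Gamma$. For each symbol in the support of $p$, these two inequalities give

$$\begin{aligned}
\ln_+\frac{p(x)}{\theta Q(x)}&\le\min\Big\{\Lambda+\ln_+\frac{p(x)}{e\,\bar q(x)},\ \ \ln_+\frac{p(x)}{e\,\mu_j(x)}+\ln_+\frac{\mu_j(x)}{e^2q(x)}\Big\}\\
&\le\ln_+\frac{p(x)}{e\,\bar q(x)}+\ln_+\frac{p(x)}{e\,\mu_j(x)}+\varphi_{j,q}(x).
\end{aligned}$$

Averaging over $x\sim p$ and applying Lemma 1(2), we get $X_\theta(p,Q)\le4D+R+100D\le105D$.

By (4), $\ln\theta=O(\lambda)$. Lemma 1(3) and (6) now give

$$\mathrm{KL}(p\|Q)\le105D+3200\,\bar R\ln\theta=O(D+\bar R\lambda)=O(D).$$

Since $R\le2R^\star$, this is the claimed radius. The radius of an output can be evaluated, so keeping the best of $O(\log(1/\delta))$ runs gives the claimed probability.

It remains to bound the running time. Every guess satisfies $R\le2\ln n$, so $B=e^{O(\lambda)}$ is polynomial in $n$. The sample length $T$ can be large, but (2) depends on $Y$ only through its histogram. That histogram is generated from $d$ binomial variables, each of which takes expected time polylogarithmic in $T$ (Devroye, 1986). Finally, $\log T$ and the number of guesses are both $O(\log n+\log(2/h_{\min}))$. ∎

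### B.3 Proofs of the Lower Bounds

Both lower bounds follow from one reduction.

**Proposition 4 (Reduction).** *Let $4\le r\le\ln d/(100\ln\ln d)$, and put $K=\lceil d^{r/2}\rceil$ and $k=2K+1$. Suppose that a polynomial-time algorithm, on every instance over $[d]$ with this $k$ and with $R^\star\le(\ln d)/r$, finds $k$ centers of radius at most $(\ln d)/50$ with probability at least $2/3$. Then $\mathrm{PDS}(d,r)$ can be solved in time $d^{O(r)}$.*

*Proof.* By repetition, we may assume that the algorithm succeeds with probability $1-o(1)$. Let

$$\pi=\frac{d^{-2/3}-d^{-r/2}}{1-d^{-r/2}}\in\big[\tfrac12d^{-2/3},\ d^{-2/3}\big].$$

A *patch* is a random hypergraph obtained by drawing $Z$ as in the planted model and keeping each $r$-subset of $Z$ independently with probability $\pi$. A planted hypergraph has the law of $J\cup G_0$, where $J$ is a null hypergraph and $G_0$ is an independent patch.

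Say that a vertex set $W$ *holds* an edge if it contains at least $3r/4$ of the vertices of that edge. Put $\tau=\lceil d^{0.11}\rceil$.

**The test.** Given a hypergraph $H$, draw independent patches $G_1,\dots,G_K$. For each edge of $H\cup G_1\cup\dots\cup G_K$, create the uniform distribution on its vertices. List these distributions in lexicographic order and run the algorithm for its polynomial time bound. For each returned center $Q_j$, let

$$W_j=\{x:Q_j(x)\ge d^{-0.1}\},$$

so that $|W_j|\le d^{0.1}$. Answer "planted" if some $W_j$ holds at least $\tau$ edges of $H$, and "null" otherwise.

**Small sets hold few unrelated edges.** We claim that, with probability $1-o(1)$, every $W$ with $|W|\le d^{0.1}$ has both of the following properties:

- **(a)** It holds fewer than $\tau$ edges of $J$.
- **(b)** It holds an edge of fewer than $\tau$ of the patches $G_0,\dots,G_K$.

A fixed $W$ holds at most $|W|^{\lceil3r/4\rceil}d^{\,r-\lceil3r/4\rceil}\le d^{0.325r}$ of the $r$-sets. The expected count in (a) is therefore at most $d^{-0.175r}$. A given $r$-set belongs to a given patch with probability $d^{1-r}\pi\le d^{1/3-r}$. The expected count in (b) is therefore at most $2d^{1/3-0.175r}$. Both expectations are below $1/e$ for large $d$.

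Each count is a sum of independent indicators. Such a sum with mean $a$ reaches $\tau$ with probability at most $a^\tau$, which here is at most $e^{-\tau}$. There are at most $(d+1)^{d^{0.1}}$ sets $W$, and a union bound proves the claim.

**The null case.** Here $H=J$. By (a), the test answers correctly with probability $1-o(1)$, whatever centers are returned.

**The planted case.** Here $H=J\cup G_0$. Let $Z_i$ be the vertex set used to draw $G_i$. With probability $1-o(1)$,

$$|J|\le K,\qquad\tfrac12d^{1/r}\le|Z_i|\le2d^{1/r},\qquad|G_i|\ge d^{0.3}\qquad\text{for all }0\le i\le K. \tag{7}$$

All three statements follow from Chernoff bounds and a union bound. For the first, $\mathbb E|J|\le K/24$. For the second, $\mathbb E|Z_i|=d^{1/r}\ge(\ln d)^{100}$, while $\ln(K+1)\le(\ln d)^2$. For the third, our bound on $r$ gives $(2r)^r\le d^{0.01}$. Given a set $Z_i$ of the stated size, the mean of $|G_i|$ is thus at least $(d^{1/r}/(2r))^r\pi\ge d^{0.32}/2$.

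Assume (7). Give each edge of $J$ its own center, and serve the edges of $G_i$ with the uniform distribution on $Z_i$. This uses at most $k$ centers, and shows that

$$R^\star\le\ln(2d^{1/r}/r)\le(\ln d)/r .$$

So with probability $1-o(1)$, the algorithm returns radius at most $(\ln d)/50$. For an edge $E$ whose best center is $Q_j$, this means that

$$\frac1r\sum_{x\in E}\ln\frac1{Q_j(x)}\le\frac{\ln d}{50}+\ln r .$$

Every term in the sum is nonnegative, and each vertex outside $W_j$ contributes more than $0.1\ln d$. The fraction of $E$ outside $W_j$ is therefore at most $1/5+o(1)$. Hence every edge is held by some $W_j$.

By (b), there are at most $k\tau\le2(K+1)\tau$ pairs $(j,i)$ such that $W_j$ holds an edge of $G_i$. So all but a $1/\ln d$ fraction of the patches appear in at most $2\tau\ln d$ pairs. For each of these patches, a single $W_j$ holds at least

$$\frac{d^{0.3}}{2\tau\ln d}\ge\tau$$

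of its edges. Call a patch *exposed* if some $W_j$ holds at least $\tau$ of its edges. We have shown that the expected fraction of exposed patches is $1-o(1)$.

The patches are independent and identically distributed, and the input to the clustering algorithm is a symmetric function of them. All patches therefore have the same probability of being exposed. In particular, $G_0$ is exposed with probability $1-o(1)$. Since $G_0\subseteq H$, the test then answers "planted".

The instance has at most $d^r$ points, so the whole test takes time $d^{O(r)}$. ∎

**Proof of Theorem 2.** Take $r=\lceil\sqrt{2/\rho}\rceil$, so that $4\le r\le2/\sqrt\rho$. For large $d$, the value of $k$ in Proposition 4 satisfies $\frac r2\ln d\le\ln k\le r\ln d$. Hence

$$\frac{\ln d}r\le\frac{2\ln k}{r^2}\le\rho\ln k\qquad\text{and}\qquad\frac{\sqrt\rho\,\ln k}{100}\le\frac{\ln k}{50r}\le\frac{\ln d}{50}.$$

An algorithm as in the theorem would therefore satisfy the hypothesis of Proposition 4. Since $r$ is fixed, the resulting test runs in polynomial time, contradicting Assumption 1. A $C$-approximation would be such an algorithm for $\rho=(100C)^{-2}$. ∎

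**Proof of Theorem 3.** Any algorithm with ratio at most $r/50$ satisfies the hypothesis of Proposition 4. For the stated $r$, we have $\ln k=\Theta(r\ln d)=\Theta(r^2\ln\ln d)$ and $\ln\ln k=\Theta(\ln\ln d)$. Thus

$$r=\Theta\Big(\sqrt{\log k/\log\log k}\Big)=\Theta(\log d/\log\log d).$$

Either ratio in the theorem is below $r/50$ for large $d$, and would solve $\mathrm{PDS}(d,r)$ in time $d^{O(r)}$. ∎
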